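# Memoryless Monotone Signum Controllers of Gain $K$ Track Scalar Constrained Optima with Optimal Error $\Theta(K^{-2}\log K)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Ren proposed a signum-coupled controller for distributed optimization with time-varying objectives and private inequality constraints. We determine the best accuracy available from controllers of that type on scalar quadratic problems with moving upper bounds. The class consists of memoryless laws with coupling gain at most $K$, a monotone optimization term, and a barrier or penalty whose schedule settles. It contains the Sun–Ren controller with its diverging barrier parameter. On every fixed connected graph with at least three agents, the smallest worst-case asymptotic error in the class is of order $K^{-2}\log K$. In particular, no member tracks exactly. A truncated penalty attains the optimal order, whereas the Sun–Ren controller has error at least of order $K^{-1}$.

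## I. INTRODUCTION

In distributed time-varying optimization, agents follow the moving minimizer of a sum of private objectives. Controllers that use only the signs of relative states are attractive because they can run on local sensing, with no auxiliary variables. Without constraints, and under suitable assumptions, a finite gain gives zero asymptotic error [2].

Sun and Ren [1] added private inequality constraints. They combined signum coupling, a Hessian-dependent gain and the prediction-correction barrier method of [3]. The design was extended in [4], [5]. The convergence theorem of [1] needs a gain that dominates the Hessians of the penalized objectives. When a constraint carries a positive multiplier, these Hessians grow with the barrier parameter, and no constant gain meets the condition. It is natural to ask whether another barrier, schedule or prediction term removes the difficulty, and how small the error can be if none does.

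The related results that we know do not answer this. Tracking bounds are given in [6] for centralized dynamics and in [7] for distributed dynamics that exchange auxiliary variables. The obstructions in [8], [9] concern static problems, which signum coupling solves exactly. The tracking lower bound in [10] concerns discrete-time first-order methods.

This paper answers the question for scalar states, fixed connected graphs with $n\ge3$ agents, and the controllers described by Assumptions 2–4 below. For large gain $K$ we prove three statements.

- Every such controller has worst-case error at least $c_nK^{-2}\log K$, already for quadratic objectives with identical Hessians and one linear constraint per agent (Theorem 2).
- A new controller in the class has error at most $C_nK^{-2}\log K$. The same design handles nonquadratic objectives (Theorem 1).
- The controller of [1] has error at least $1/(16nK)$ (Proposition 1).

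We know of no earlier lower bound for this class and no earlier member with error $o(1/K)$.

Several tools are borrowed. They are the gradient-sum identity [1], [11], exact penalties [12], $L^1$ comparison for order-preserving systems [13], the locking argument of learning theory [14], and Lindley's recursion [15].

## II. PRELIMINARIES

### A. Notation

We write $a^+=\max\{a,0\}$, and $\bar c$ for the mean of the entries of a vector $c$. Logarithms are natural. The symbols $\nabla$ and $\nabla^2$ denote derivatives in the scalar state. The set $\mathrm{SGN}(a)$ is $\{\operatorname{sgn}a\}$ for $a\ne0$ and $[-1,1]$ for $a=0$.

### B. Graph Theory

The graph has nodes $1,\dots,n$ and neighbor sets $\mathcal N_i$. For a set $A$ of nodes, $\operatorname{cut}(A)$ is the number of edges leaving $A$. Let $\mathcal F$ be the convex set of vectors with entries $\xi_i=\sum_{j\in\mathcal N_i}s_{ij}$, where $s_{ij}=-s_{ji}\in[-1,1]$. Every $\xi\in\mathcal F$ satisfies
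$$
\sum_i\xi_i=0,\qquad \Big|\sum_{i\in A}\xi_i\Big|\le\operatorname{cut}(A),\qquad |\xi_i|\le n-1. \tag{1}
$$

### C. Nonsmooth Analysis

Solutions are Filippov solutions [16], and statements about derivatives hold almost everywhere. Along a solution, $\sum_{j\in\mathcal N_i}\operatorname{sgn}(x_i-x_j)$ is replaced by $\xi_i$, where $\xi\in\mathcal F$ and $s_{ij}\in\mathrm{SGN}(x_i-x_j)$. If the agents of $A$ lie strictly above all others, then $\sum_A\xi_i=\operatorname{cut}(A)$. If they lie strictly below, the sum is $-\operatorname{cut}(A)$.

We use two further facts without comment. Two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree. If $\psi$ is nonincreasing and $p$ is a Filippov value of $\psi$ at $z$, then $\psi(z'')\le p\le\psi(z')$ whenever $z'<z<z''$.

## III. MAIN RESULTS

The agents obey $\dot x_i=u_i$ with $x_i\in\mathbb R$, and they should follow
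$$
y^*(t)=\operatorname{argmin}\Big\{\sum_if_i(y,t):\ y\le b_i(t)\text{ for all }i\Big\}. \tag{2}
$$
Only agent $i$ knows $f_i$ and $b_i$. An *instance* is a problem (2) with
$$
f_i=\tfrac12(y-c_i(t))^2,\qquad c_i,b_i\in C^1,\qquad |c_i|,|b_i|,|\dot c_i|,|\dot b_i|\le1. \tag{3}
$$
Then $y^*=\min\{\bar c,b_1,\dots,b_n\}$ is $1$-Lipschitz, and Slater's condition holds uniformly in time.

**Assumption 1.** The graph is undirected and connected, does not vary with time, and has $n\ge3$ nodes.

### A. Distributed Algorithm Design

A controller is specified by two functions for each agent. The first is a $C^1$ map $X_i(z,b,t)$, strictly increasing in $z\in\mathbb R$, whose range in $z$ contains $(-\infty,b)$. The second is a locally bounded Borel function $\psi_i$. Agent $i$ computes $z_i$ from $x_i=X_i(z_i,b_i,t)$ and applies
$$
u_i=\partial_zX_i\Big[\psi_i(z_i,c_i,\dot c_i,b_i,\dot b_i)-\sum_{j\in\mathcal N_i}\operatorname{sgn}(x_i-x_j)\Big]+\dot b_i\,\partial_bX_i+\partial_tX_i. \tag{4}
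$$
Thus $z_i$ is only a change of coordinate, and the controller has no memory. The closed loop is
$$
\dot z_i=p_i-\xi_i, \tag{5}
$$
where $p_i$ is a Filippov value of $\psi_i$ at $z_i$.

**Assumption 2 (gain).** We have $0<\partial_zX_i\le K$. For each $b$ and each compact $I\subset(-\infty,b)$, the gain $\partial_zX_i$ is bounded away from zero on $\{(z,t):X_i(z,b,t)\in I\}$.

**Assumption 3 (monotonicity).** The function $\psi_i(z,c,r,b,0)$ is nonincreasing in $z$ and nondecreasing in $c$.

**Assumption 4 (settling schedule).** For each $b$, $\int_0^\infty\sup_z|\partial_tX_i(z,b,t)|\,dt<\infty$.

Let $\mathcal C(K)$ be the class of controllers (4) that satisfy Assumptions 2–4. The laws may differ between agents and depend on the graph. There is no bound on the slopes of $\psi_i$, and its dependence on $\dot c_i$ and $\dot b_i$ is arbitrary.

A *run* is an instance together with a solution that starts from $-2\le x_i(0)<b_i(0)$. Define
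$$
\mathrm{Err}=\sup_{\text{runs}}\ \limsup_{t\to\infty}\ \max_i|x_i(t)-y^*(t)|,
$$
with $\mathrm{Err}=\infty$ if some solution cannot be continued for all time.

**Remark 1.** With $g_i=x_i-b_i$ and $\rho=a_1e^{a_2t}$, the controller of [1] is
$$
u_i=-\frac{K\sum_{j\in\mathcal N_i}\operatorname{sgn}(x_i-x_j)+\nabla\tilde L_i+\partial_t\nabla\tilde L_i}{\nabla^2\tilde L_i},\qquad \tilde L_i=f_i-\frac{\log(1-\rho g_i)}{\rho}. \tag{6}
$$
It has the form (4) with $Kz_i=x_i+(1-\rho g_i)^{-1}$ and $\psi_i=-z_i+(c_i+\dot c_i)/K$. Its gain is $K/\nabla^2\tilde L_i\le K$, and $\nabla^2\tilde L_i\le1+1/(a_1g_i^2)$ for $g_i<0$. Moreover,
$$
|\partial_tX_i|=\frac{a_2\rho|g_i|}{(1-\rho g_i)^2+\rho}\le a_2\big(\rho^{-1}+\rho^{-1/2}\big).
$$
Hence (6) belongs to $\mathcal C(K)$.

We state the new controller for more general objectives.

**Assumption 5.** The bounds $b_i$ are as in (3). Each $\nabla f_i$ is $C^1$ in $(y,t)$, with $1\le\nabla^2f_i\le M$ and $|\partial_t\nabla f_i|\le M$. Each $f_i(\cdot,t)$ has its minimizer in $[-1,1]$.

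Put
$$
\alpha=\frac{K}{10n^2M},\qquad \tau=\frac{2nM}{\alpha},\qquad \nu_0=\tau\log\alpha,\qquad \omega=\frac{2\nu_0}{\alpha}, \tag{7}
$$
and let $K$ be large enough that $\alpha\ge\max\{M,3\}$ and $\nu_0\le1$. Choose a $C^1$ function $\nu$ with $0\le\nu'\le\alpha$ that equals $0$ on $(-\infty,-\omega]$ and $\nu_0$ on $[0,\infty)$. Define
$$
L_i(x,t)=f_i(x,t)+\int_{-\infty}^{x-b_i(t)}\nu(s)\,ds,\qquad \pi_i=7nM\cdot\mathbf 1[x_i>b_i].
$$
The controller is
$$
u_i=-\frac{K\sum_{j\in\mathcal N_i}\operatorname{sgn}(x_i-x_j)+\alpha(\nabla L_i+\pi_i)+\partial_t\nabla L_i}{\nabla^2L_i}. \tag{8}
$$
On the instances (3), where $M=1$, it belongs to $\mathcal C(K)$. Indeed, take $Kz_i=x_i+\nu(x_i-b_i)$ and $K\psi_i=\dot c_i-\alpha(Kz_i-c_i+\pi_i)$.

**Remark 2.** A barrier stores the whole Lagrange multiplier in the distance to the constraint. This store must be emptied when another agent's constraint takes over. In (8), the penalty stores at most $\nu_0=O(K^{-1}\log K)$, and the exact penalty $\pi_i$ supplies the rest without storing it. The lower bound shows that no smaller order of storage allows a constraint to be released on time.

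### B. Convergence Analysis

**Lemma 1.** Under Assumptions 1 and 5, every solution of (8) that starts in $[-2,2]^n$ stays there. After a finite time, all $x_i$ equal a common value $y(t)\le\min_ib_i(t)$.

*Proof.* See Appendix A.

**Theorem 1.** Suppose that Assumptions 1 and 5 hold and that $K$ is as large as required after (7). Then every solution of (8) that starts in $[-2,2]^n$ satisfies
$$
\limsup_{t\to\infty}\max_i|x_i(t)-y^*(t)|\le400\,n^5M^3\,\frac{\log K}{K^2}.
$$

*Proof.* We work after the time given by Lemma 1. Let $b=\min_ib_i$ and $F=\sum_i\nabla f_i$, and put
$$
Y=-F(y,t)-\sum_i\nu(y-b_i),\qquad \Gamma=-F(b,t).
$$
Then $|\dot\Gamma|\le2nM$ and $F(y^*,t)=-\Gamma^+$. Multiplying (8) by $\nabla^2L_i$ and summing gives
$$
\dot Y=-\alpha Y+\alpha\sum_i\pi_i.
$$
Since $\pi_i\ge0$, we have $\liminf Y\ge0$, and so $F(y,t)\le o(1)$. Together with $y\le b$, this gives $y\le y^*+o(1)$.

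For the other direction, let $\chi(s)=\tau\log(1+e^{s/\tau})$. It satisfies $\chi(s)\ge s$, $0\le\chi'\le1$ and $\tau\chi'\le\chi$. Therefore
$$
\tfrac{d}{dt}\chi(\Gamma-\nu_0)\ge-\alpha\chi(\Gamma-\nu_0).
$$
If some $\pi_i$ is nonzero, then $y=b_i=b$, and hence $Y\le\Gamma-\nu_0$. So all $\pi_i$ vanish whenever $W=Y-\chi(\Gamma-\nu_0)$ is positive, and then $\dot W\le-\alpha W$. It follows that
$$
Y\le\chi(\Gamma-\nu_0)+o(1)\le\Gamma^++\chi(-\nu_0)+o(1)\le\Gamma^++\tau/\alpha+o(1).
$$

If $y\ge b-\omega$, then $y\ge y^*-\omega$. Otherwise all the terms $\nu(y-b_i)$ vanish, and
$$
F(y^*,t)-F(y,t)=Y-\Gamma^+\le\tau/\alpha+o(1).
$$
Since $\nabla F\ge n$, this again gives $y^*-y\le\omega+o(1)$. Finally, $\omega=400n^5M^3K^{-2}\log\alpha$ and $\alpha\le K$. ∎

### C. Lower Bound Analysis

Fix a controller in $\mathcal C(K)$ and set
$$
\varepsilon=\frac{\log K}{10^6n^5K^2},\quad h=\sqrt{\frac\varepsilon K},\quad \Lambda=116n^2,\quad T=\frac1{8\Lambda K},\quad \gamma=\frac1{4nK},\quad N=\Big\lfloor\frac{\log K}2\Big\rfloor. \tag{9}
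$$
Throughout this subsection, Assumption 1 holds and $K$ exceeds a threshold that depends only on $n$. Note that $\varepsilon\ll h\ll T$ and $NT\to0$ as $K\to\infty$. **Lemmas 2–6 assume, for contradiction, that $\mathrm{Err}<\varepsilon/2$.**

Lemma 2 makes the error bound uniform. Lemmas 3 and 4 derive what accurate tracking forces on agents whose constraints are inactive. Lemma 5 shows that the coordinates $z_i$ have little room near an active constraint. Lemma 6 shows that they must nevertheless distinguish about $\log K$ values of its multiplier.

**Lemma 2.** There are a run and a time $t_0$ such that every run that agrees with it on $[0,t_0]$ has $\max_i|x_i-y^*|<\varepsilon/2$ for all $t\ge t_0$. The time $t_0$ may be taken arbitrarily large.

*Proof.* See Appendix B.

From now on, all runs are of this kind. After $t_0$ we are free to steer the data to any values in $(-1,1)$, with any slopes in $[-1,1]$.

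Fix $\delta\in(0,\varepsilon/2)$, to be made small at the end. Take $t_0$ so large that the integrals in Assumption 4, restricted to $[t_0,\infty)$, are less than $\delta$ for $b\in\{0,6\varepsilon\}$. Then, for $t\ge t_0$,
$$
|X_i(z_i(t),b_i(t),t_0)-y^*(t)|<\varepsilon\qquad\text{whenever }b_i(t)\in\{0,6\varepsilon\}. \tag{10}
$$
Define $z_i^{\rm lo}<z_i^{\rm hi}$ as the points where $X_i(\cdot,6\varepsilon,t_0)$ equals $-\varepsilon$ and $\varepsilon$. Put
$$
\underline\psi_i(c,r)=\psi_i(z_i^{\rm hi},c,r,6\varepsilon,0),\qquad \overline\psi_i(c,r)=\psi_i(z_i^{\rm lo},c,r,6\varepsilon,0).
$$
Both functions are nondecreasing in $c$, and $\underline\psi_i\le\overline\psi_i$. While $b_i$ rests at $6\varepsilon$, (10) gives $p_i\ge\underline\psi_i(c_i,\dot c_i)$ if $y^*\le0$, and $p_i\le\overline\psi_i(c_i,\dot c_i)$ if $y^*\ge0$.

**Lemma 3.** Let $\sum_{j\ne1}|c_j|\le\frac14$ and $\sum_{j\ne1}|r_j|\le\frac12$. For every nonempty set $A$ with $1\notin A$,
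$$
-\operatorname{cut}(A)+\gamma\le\sum_{j\in A}\underline\psi_j(c_j,r_j)\le\sum_{j\in A}\overline\psi_j(c_j,r_j)\le\operatorname{cut}(A)-\gamma. \tag{11}
$$
In particular, each term has absolute value at most $n$.

*Proof.* See Appendix C.

For a number $\mu$, let
$$
\underline P_\mu(c,r)=\underline\psi_2(c,r)+\underline\psi_3(\mu,0)+\sum_{j\ge4}\underline\psi_j(0,0),
$$
and define $\overline P_\mu$ in the same way. The next lemma says that a lower slope of $c_2$ can mask a higher value of $c_2$.

**Lemma 4.** For each $\Delta\in[h,2T]$ there is $\mu=\mu(\Delta)\in[-\frac18,\frac18]$ with the following property. If $|c|\le\frac18$, $r,r'\in[-\frac12,\frac12]$ and $r-r'\ge\Lambda K\Delta$, then
$$
\overline\psi_2(c+\Delta,r')-\underline\psi_2(c,r)\le\overline P_\mu(c+\Delta,r')-\underline P_\mu(c,r)\le\Lambda\Delta-\frac{r-r'}K. \tag{12}
$$

*Proof.* See Appendix C.

Fix $\mu=\mu(2T)$ and drop the subscript. Steer the data to the following values and hold them there:
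$$
b_1=0,\qquad b_j=6\varepsilon\ \ (j\ne1),\qquad c_1=-\mu,\qquad c_3=\mu,\qquad c_j=0\ \ (j\ne1,3).
$$
Write $\psi_\circ(z)=\psi_1(z,-\mu,0,0,0)$ and $z^\circ=\sup\{z:\psi_\circ(z)\ge-n\}$, which may be infinite. Define $w^{\rm lo}$ by $X_1(w^{\rm lo},0,t_0)=-\varepsilon$. By (10), $z_1>w^{\rm lo}$ while $y^*=0$. By (1) and (5), $\dot z_1\le-1$ while $z_1>z^\circ$. So $z_1(t_1)\le z^\circ$ at some time $t_1$ during the hold.

A *test run* is a run that agrees with this one up to $t_1$ and in which only $c_2$ moves afterwards. In a test run, $y^*=\min\{0,c_2/n\}$. Let $w^{\rm hi}$ be the supremum of $z_1(t)$ over all test runs and all $t\ge t_1$.

**Lemma 5.** With $Q=18n^2\varepsilon$,
$$
(w^{\rm hi}-w^{\rm lo})+\sum_{j\ne1}(z_j^{\rm hi}-z_j^{\rm lo})\le Q.
$$

*Proof.* See Appendix D.

**Lemma 6.** Let $1\le k\le N$. Suppose that at the same time $t\ge t_1$ one test run has $c_2=kT$ and state $z$, and another has $c_2=(k+1)T$ and state $z'$. Then
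$$
\sum_i(z_i'-z_i)^+\ge\frac{h}{2nK}.
$$

*Proof.* See Appendix E.

**Theorem 2.** Under Assumption 1 there is $K_0(n)$ such that, for $K\ge K_0(n)$, every controller in $\mathcal C(K)$ satisfies
$$
\mathrm{Err}\ge\frac{\log K}{2\cdot10^6\,n^5K^2}.
$$
Consequently $\inf_{\mathcal C(K)}\mathrm{Err}=\Theta(K^{-2}\log K)$ on each fixed graph, and no controller in any $\mathcal C(K)$ has $\mathrm{Err}=0$.

*Proof.* Suppose that $\mathrm{Err}<\varepsilon/2$. We construct two test runs that contradict Lemma 6.

*Step 1: levels.* For $k=1,\dots,N$, let
$$
w_k=\sup\Big(\{w^{\rm lo}\}\cup\{z\in[w^{\rm lo},w^{\rm hi}]:\psi_\circ(z)+\underline P(kT,0)>0\}\Big).
$$
This sequence is nondecreasing. In a test run with $c_2\ge0$,
$$
z_1<w_k\ \Rightarrow\ p_1>-\underline P(kT,0),\qquad z_1>w_k\ \Rightarrow\ p_1\le-\underline P(kT,0). \tag{13}
$$
With $b_1=0$ and $b_j=6\varepsilon$ for $j\ne1$, define $\ell_i^k(t)$ for $t\ge t_0$ by
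$$
X_i(\ell_i^k(t),b_i,t)=X_1(w_k,0,t).
$$
In particular, $\ell_1^k=w_k$. By (10), the right side lies in $[-\varepsilon,\varepsilon]$ at $t_0$. Hence $\ell_j^k(t_0)\in[z_j^{\rm lo},z_j^{\rm hi}]$ for $j\ne1$, and the right side stays in $[-2\varepsilon,2\varepsilon]$ afterwards.

By Assumption 2, the gains of the agents $j\ne1$ on that interval are at least some $\kappa>0$, independent of $t_0$ and $\delta$. Differentiating the defining equation shows that each $\ell_i^k$ has total variation at most $2\delta/\kappa$. Below, $O(\delta)$ hides a constant that depends only on $n$, $N$ and $\kappa$.

*Step 2: drift.* A *rising run* is a test run in which $c_2$ goes from $0$ to $NT$ with slope $\frac12$. Its stage $k$ is the part where $c_2\in[(k-1)T,kT]$. A *falling run* is one in which $c_2$ goes from $(N+2)T$ to $2T$ with slope $-\frac12$. Its stage $k$ is the part where $c_2\in[(k+1)T,(k+2)T]$. Each stage lasts $2T$, and $y^*=0$ throughout.

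We apply (12) with $\Delta=2T$ and $r-r'=\frac12$. Its right side is then $-1/(4K)\le-\gamma$. In stage $k$ this gives
$$
\begin{aligned}
\text{rising:}\quad&\sum_{j\ne1}p_j\ge\underline P\big((k-2)T,\tfrac12\big)\ge\underline P(kT,0)+\gamma,\\
\text{falling:}\quad&\sum_{j\ne1}p_j\le\overline P\big((k+2)T,-\tfrac12\big)\le\underline P(kT,0)-\gamma.
\end{aligned} \tag{14}
$$

In stage $k$ of a rising run, let $E=\sum_i(\ell_i^k-z_i)^+$ and $A=\{i:z_i<\ell_i^k\}$. The agents of $A$ lie strictly below all others, so
$$
\sum_{i\in A}\dot z_i=\sum_{i\in A}p_i+\operatorname{cut}(A).
$$
We claim that this is at least $\gamma$ if $A\ne\emptyset$. For $1\notin A$, the claim is (11). For $1\in A$, (13) and (14) give $\sum_{i=1}^np_i\ge\gamma$, while (11) gives $\sum_{j\notin A}p_j\le\operatorname{cut}(A)$. The latter is trivial if $A$ contains every node. This proves the claim.

With $\sigma=2\gamma T$, it follows that over the stage
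$$
E(\text{end})\le\big(E(\text{start})-\sigma\big)^++O(\delta). \tag{15}
$$
For a falling run with state $z'$, put $E'=\sum_i(z_i'-\ell_i^k)^+$. The same argument with all signs reversed gives (15) for $E'$.

*Step 3: counting.* For $2\le k\le N$, let $m_k=\sum_i(\ell_i^k(t_0)-\ell_i^{k-1}(t_0))$. All summands are nonnegative, and $\sum_{k=2}^Nm_k\le Q$ by Lemma 5. Set $m_1=m_{N+1}=Q$ and define
$$
e_0=0,\quad e_k=(e_{k-1}+m_k-\sigma)^+,\qquad e'_{N+1}=0,\quad e'_k=(e'_{k+1}+m_{k+1}-\sigma)^+.
$$
By Lemma 5, $E$ and $E'$ start at most at $Q+O(\delta)$. Passing between stages $k-1$ and $k$ raises either one by at most $m_k+O(\delta)$. So by (15), at the end of stage $k$, every rising run has $E\le e_k+O(\delta)$ and every falling run has $E'\le e_k'+O(\delta)$.

Each recursion receives a total input of at most $2Q$, and each positive term uses up $\sigma$ of it. Hence the number of indices $k$ with $e_k>0$ or $e_k'>0$ is at most
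$$
4Q/\sigma=1152\,n^3\Lambda K^2\varepsilon<0.14\log K<N.
$$
So $e_k=e_k'=0$ for some $k\in\{1,\dots,N\}$. Choose a rising run and a falling run whose stages $k$ end at the same time, by delaying one of them. At that time their values of $c_2$ are $kT$ and $(k+1)T$, and
$$
\sum_i(z_i'-z_i)^+\le E+E'=O(\delta).
$$
For small $\delta$ this contradicts Lemma 6. Hence $\mathrm{Err}\ge\varepsilon/2$.

The last sentence of the theorem follows from Theorem 1 and from the inclusion $\mathcal C(K)\subset\mathcal C(K')$ for $K\le K'$. ∎

## IV. AN ANALYTICAL EXAMPLE

One periodic instance separates (8) from (6). Take
$$
c_i=1\ \text{ for all } i,\qquad b_1=\tfrac12\sin t,\qquad b_2=-\tfrac12\sin t,\qquad b_j=1\ \ (j\ge3).
$$
Then $y^*=-\frac12|\sin t|$, and the active constraint alternates between agents 1 and 2.

**Proposition 1.** On this instance, for $K\ge1$ and any $a_1,a_2>0$, every solution of (6) satisfies
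$$
\limsup_{t\to\infty}\max_i|x_i-y^*|\ge\frac1{16nK}.
$$

*Proof.* Let $G_i=\nabla\tilde L_i=x_i-1+(1-\rho g_i)^{-1}$. By (6), $\dot G_i=-G_i-K\xi_i$. Hence $\sum_iG_i\to0$, and eventually $|\dot G_i|\le2nK$.

Suppose that the error is eventually below some $\eta<1/(16nK)$. Consider the times $t_\pm=2\pi l\pm4\eta$ for a large integer $l$. There $|\sin t_\pm|\ge3\eta$. So $g_1\le-2\eta$ at $t_+$, and $g_j\le-2\eta$ at $t_-$ for every $j\ne1$. Since $\rho\to\infty$, the corresponding barrier terms tend to zero, and the corresponding $G_i$ are at most $-\frac12$.

Thus $G_1(t_+)\le-\frac12$, while $\sum_iG_i\to0$ gives $G_1(t_-)\ge\frac12$. It follows that $1\le2nK\cdot8\eta$, a contradiction. ∎

This does not contradict the theorem of [1], whose gain condition cannot be met here. It shows that the condition cannot be dropped. On the same instance, (8) has error $O(K^{-2}\log K)$.

## V. CONCLUSIONS

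For the scalar problems (3) on a fixed connected graph with at least three agents, the optimal worst-case error in $\mathcal C(K)$ is of order $K^{-2}\log K$. Within this class, no choice of barrier, schedule or prediction term gives exact tracking. Truncating the penalty improves on the log-barrier controller by a factor of order at least $K/\log K$.

The lower bound does not cover controllers with auxiliary states, nonmonotone laws or persistently oscillating schedules. We have not determined the optimal order for two agents or for vector states, and our constants are not matched in $n$.

## APPENDIX A: PROOF OF LEMMA 1

Let $A$ be the set of agents that attain $\max_ix_i$. They all have the same derivative as the maximum. Since $\sum_A\xi_i=\operatorname{cut}(A)$, some $i\in A$ has $\xi_i\ge0$, and some has $\xi_i\ge1/n$ unless all states agree.

If the maximum exceeds $2$, such an agent has $\nabla L_i>1$ and $|\partial_t\nabla L_i|\le M\le\alpha$, so $u_i<0$. The minimum is treated in the same way, using $\omega\le1$. Hence $[-2,2]^n$ is invariant.

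On this cube, $\nabla^2L_i\le2\alpha$ and $|\partial_t\nabla L_i|\le2\alpha$. Also
$$
|\alpha(\nabla L_i+\pi_i)+\partial_t\nabla L_i|\le\alpha(3M+1+7nM+2)\le9nM\alpha,
$$
whereas $K/n=10nM\alpha$. So while the states disagree, the maximum falls and the minimum rises at rate at least $1$. Consensus is reached in finite time and persists.

Let $y$ be the common value. If $y>\min_ib_i$, then some $\pi_j$ equals $7nM$ and every $\nabla L_i$ is at least $-2M$. Summing (8) with weights $\nabla^2L_i$ gives
$$
\Big(\sum_i\nabla^2L_i\Big)\dot y\le2nM\alpha-7nM\alpha+2n\alpha\le-3n\alpha.
$$
Thus $\dot y\le-\frac32$. Since $\min_ib_i$ is $1$-Lipschitz, $y\le\min_ib_i$ holds after a finite time and persists. ∎

## APPENDIX B: PROOF OF LEMMA 2

Suppose that no such run and time exist. Start from any run $R_1$ and the time $s_1=1$. Given $R_l$ and $s_l$, choose a run $R_{l+1}$ that agrees with $R_l$ on $[0,s_l]$ and has error at least $\varepsilon/2$ at some time $s\ge s_l$. Put $s_{l+1}=s+1$.

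These runs stabilize on every bounded interval. Their limit is a run with asymptotic error at least $\varepsilon/2$, which contradicts $\mathrm{Err}<\varepsilon/2$. Finally, increasing $t_0$ along the same run preserves the stated property. ∎

## APPENDIX C: PROOFS OF LEMMAS 3 AND 4

We first prove two averaging inequalities. Let $c\in[-\frac12,\frac12]^n$, $r\in[-1,1]^n$ and $\theta\in[\varepsilon,\frac1{10}]$.

**(a)** If $\bar c=3\theta$ and $2\varepsilon\le\bar r\theta\le4\varepsilon$, then there is $\xi\in\mathcal F$ with
$$
\underline\psi_i(c_i,r_i)\ge\xi_i+(\bar r-2\varepsilon/\theta)/K\quad\text{for all }i.
$$

**(b)** If $\bar c=-3\theta$ and $\bar r\theta\le-2\varepsilon$, then there is $\xi\in\mathcal F$ with
$$
\overline\psi_i(c_i,r_i)\le\xi_i+(\bar r+2\varepsilon/\theta)/K\quad\text{for all }i.
$$

For (a), steer the data so that on a window with local time $s\in[0,\theta]$,
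$$
b_i=6\varepsilon,\qquad c_i(s)=c_i-3\theta+2\varepsilon+r_is\le c_i.
$$
Then $y^*=2\varepsilon+\bar rs$. By (10), $z_i>z_i^{\rm hi}$, and so $p_i\le\underline\psi_i(c_i,r_i)$. Again by (10), $X_i(z_i,6\varepsilon,t_0)$ increases over the window by at least $\bar r\theta-2\varepsilon\ge0$. Since $X_i$ is increasing and $K$-Lipschitz in $z$, the coordinate $z_i$ increases by at least $(\bar r\theta-2\varepsilon)/K$. Averaging (5) over the window proves (a), because $\mathcal F$ is convex and closed.

For (b), use $c_i(s)=c_i+3\theta-2\varepsilon+r_is\ge c_i$. Then $y^*=-2\varepsilon+\bar rs$ and $z_i<z_i^{\rm lo}$, and all inequalities reverse.

*Proof of Lemma 3.* Take $\theta=8n\varepsilon$. Choose $c_1$ and $r_1$ so that $\bar c=\pm3\theta$ and $\bar r=\pm1/(2n)$. These values are admissible for large $K$. Then (a) and (b) give $\xi,\xi'\in\mathcal F$ with
$$
\xi_j+\gamma\le\underline\psi_j(c_j,r_j)\le\overline\psi_j(c_j,r_j)\le\xi_j'-\gamma\qquad(j\ne1).
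$$
Sum over $A$ and use (1). ∎

*Proof of Lemma 4.* Let $\lambda=\Delta+6nh\le7n\Delta$. By Lemma 3, the nondecreasing function $\underline\psi_3(\cdot,0)$ takes values in $[-n,n]$ on $[-\frac18,\frac18]$. That interval contains at least $1/(8\lambda)$ nonoverlapping intervals of length $\lambda$. One of them, $[\mu,\mu+\lambda]$, therefore satisfies
$$
\underline\psi_3(\mu+\lambda,0)-\underline\psi_3(\mu,0)\le16n\lambda\le112n^2\Delta.
$$

Take $\theta=h$, so that $\varepsilon/\theta=Kh$. Put $c_1=-3nh-c-\Delta-\mu$ and $r_1=2nKh-r$, which are admissible for large $K$.

Apply (a) to the values $(c_1,c,\mu+\lambda,0,\dots,0)$ and the slopes $(r_1,r,0,\dots,0)$. Their means are $3h$ and $2Kh$. Summing over $i$ gives
$$
\underline\psi_1(c_1,r_1)+\underline P_\mu(c,r)+112n^2\Delta\ge0.
$$

Apply (b) to the values $(c_1,c+\Delta,\mu,0,\dots,0)$ and the slopes $(r_1,r',0,\dots,0)$. Their means are $-3h$ and $2Kh-(r-r')/n\le-2Kh$. Summing gives
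$$
\overline\psi_1(c_1,r_1)+\overline P_\mu(c+\Delta,r')\le4nh-(r-r')/K.
$$

Subtract the two inequalities and use $\underline\psi_1\le\overline\psi_1$ and $h\le\Delta$. This gives the second inequality in (12). The first holds because $\underline\psi_j\le\overline\psi_j$ for $j\ge3$. ∎

## APPENDIX D: PROOF OF LEMMA 5

First let $j\ne1$. Hold $c_1=2n\varepsilon$, and hold $c_i=0$ and $b_i=6\varepsilon$ for $i\ne1$. Let $b_1$ fall from $2\varepsilon$ to $-2\varepsilon$ at unit speed, so that $y^*=b_1$. By (10), $z_j$ crosses $[z_j^{\rm lo},z_j^{\rm hi}]$ within time $4\varepsilon$. Inside this interval, $|\dot z_j|\le2n$ by (1) and Lemma 3. Hence $z_j^{\rm hi}-z_j^{\rm lo}\le8n\varepsilon$.

Now consider agent 1. As long as its own data stay fixed after $t_1$, the inequality $z_1\le z^\circ$ persists. Where $z_1<z^\circ$ we have $p_1\ge-n$, and almost everywhere on $\{z_1=z^\circ\}$ we have $\dot z_1=0$. Thus $\dot z_1\ge-2n$.

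Interrupt any test run at any time $t\ge t_1$, and lower $b_2$ from $6\varepsilon$ to $-2\varepsilon$ within time $9\varepsilon$. At the end $y^*\le-2\varepsilon$, so $z_1<w^{\rm lo}$ by (10). Therefore $z_1(t)\le w^{\rm lo}+18n\varepsilon$, and so $w^{\rm hi}-w^{\rm lo}\le18n\varepsilon$. Adding the $n$ bounds proves the lemma. ∎

## APPENDIX E: PROOF OF LEMMA 6

We continue the two test runs, in local time $s\in[0,4(kT+h)]$, by
$$
c_2(s)=kT-s/4,\qquad c_2'(s)=c_2(s)+\Delta(s),\qquad \Delta(s)=Te^{-\Lambda Ks},
$$
where the prime marks the second run. To keep the data $C^1$, we first insert a short common interval in which each datum returns to its value with the required slope. The right side of (5) is locally bounded, so the resulting change of state tends to zero with the length of this interval. It therefore suffices to prove the bound at $s=0$.

Since $s\le4(N+1)T$ and $\Lambda KT=\frac18$, for large $K$ we have
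$$
T\ge\Delta(s)\ge Te^{-(N+1)/2}\ge\tfrac12TK^{-1/4}\ge h.
$$
As $c_2\ge-h$, it follows that $c_2'\ge0$. So the optimum is $0$ in the second run and at most $0$ in the first. The slopes are $r=-\frac14$ and $r'=r-\Lambda K\Delta\ge-\frac38$. Lemma 4 gives
$$
p_2'\le\overline\psi_2(c_2+\Delta,r')\le\underline\psi_2(c_2,r)\le p_2.
$$

Let $D=\sum_i(z_i'-z_i)^+$ and $A=\{i:z_i'>z_i\}$. Each agent $i\ne2$ has the same constant data in both runs, so $p_i'\le p_i$ for all $i\in A$. The runs also share the time and the bounds $b_i$, so $A=\{i:x_i'>x_i\}$. On an edge from $i\in A$ to $j\notin A$ we thus have $x_i'-x_j'>x_i-x_j$, and hence $s_{ij}'\ge s_{ij}$. Consequently
$$
\dot D=\sum_{i\in A}(p_i'-p_i)-\sum_{i\in A}\ \sum_{j\in\mathcal N_i\setminus A}(s_{ij}'-s_{ij})\le0.
$$

At the final time, the optima of the two runs are $-h/n$ and $0$. By (10) and $\partial_zX_1\le K$, at that time
$$
z_1'-z_1\ge\frac{h/n-2\varepsilon}{K}\ge\frac h{2nK}.
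$$
Since $D$ is nonincreasing, $D(0)\ge h/(2nK)$. ∎
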